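\documentclass[11pt]{scrartcl}
\usepackage[USenglish]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\textup{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Local $L^2$-Stabilization of Nonlinear Hamilton--Jacobi Equations and the Planar Saddle Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Herty and Thein stabilized the gradient of a linearized Hamilton--Jacobi equation in $L^2$.
We ask whether this estimate remains true for viscosity solutions of the nonlinear equation in dimension $d\geq2$, for perturbations that are small in the Lipschitz norm.
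We assume a weight that decreases along the reference characteristics, and that the Hessian of the Hamiltonian vanishes nowhere along the reference state.
Then some boundary control yields the estimate if and only if $d=2$ and this Hessian has negative determinant.
In that case we also construct a Lyapunov function which decays under a boundary inequality, even in the presence of shocks.
The corresponding question in $L^p$, $1\le p<\infty$, is settled as well, except for non-quadratic planar saddles with $p>2$.
\end{abstract}

\section{Introduction}

Weighted Lyapunov functions are a standard tool for the boundary stabilization of hyperbolic balance laws in one space dimension, see the monograph \cite{BC}.
Nonlinear systems are usually treated in $H^2$ or $C^1$, so that no shocks form.
For scalar laws, convex entropies make it possible to work in weaker norms and to allow shocks \cite{Blandin,BCH}.
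In several space dimensions, Herty and Thein \cite{HT} introduced a weighted $L^2$ function for linear diagonal systems.
Further linear results are given in \cite{HT2,YY,Bel}.
Recently Yang \cite{Yang} obtained decay in $H^s$, $s>1+d/2$, for small smooth solutions of quasilinear systems with non-characteristic boundary.

The system in \cite{HT} originates from a Hamilton--Jacobi equation $\partial_t\phi+H(x,\nabla\phi)=0$.
Its unknown is the deviation $w=\nabla\phi-\overline\Psi$ from a reference gradient, and it is derived by a formal linearization.
This raises the question whether the resulting estimate
\[
\|w(t)\|_{L^2(\Omega)}\leq Ce^{-\nu t}\|w(0)\|_{L^2(\Omega)}
\]
is true for the Hamilton--Jacobi equation itself, at least if $w(0)$ is uniformly small.
There are good reasons to expect so.
In one dimension $w$ solves a scalar balance law with entropy $w^2$.
In higher dimensions the coefficient matrices in \cite{HT} are multiples of the identity, so the obstructions of Brenner \cite{Brenner} and Rauch \cite{Rauch}, which come from non-commuting matrices, are absent.

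We show that the answer is nevertheless decided by a quantity which the linearization does not see, namely the Hessian $Q=H_{\Psi\Psi}(x,\overline\Psi)$.
Suppose that $d\geq2$, that $Q$ vanishes nowhere and that a weight as in \eqref{eq:weight} exists.
Then the estimate can be achieved by a boundary control if and only if $d=2$ and $\det Q<0$.
For the positive part we construct convex entropies for the gradient system and prove that all viscosity solutions with small $w$ satisfy the entropy inequalities.
This also gives a nonlinear version of the Lyapunov theorem of \cite{HT}.
The negative part holds for every control that respects a fixed gradient bound.
If $Q$ is singular, or if it is indefinite and $d\geq3$, it rules out every $L^p$ norm with $p<\infty$.

Two earlier works are closest to ours.
Luiro \cite{Luiro} studied the Hopf--Lax flow of convex, $x$-independent Hamiltonians in $W^{1,p}(\R^d)$, with positive results for $p>d$ and with counterexamples.
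Our statement for definite $Q$ is a variable coefficient counterpart, and we claim no novelty for the threshold $p>d$ or for the use of the maximal function.
Borodin and Toninelli \cite{BT} derived $\det D^2H\leq0$ for planar flows whose smooth solutions preserve the Euler--Lagrange equation of a convex surface tension.
The saddle condition is familiar from anisotropic KPZ growth \cite{Wolf}, and it is known in that context that the nonlinearity $\phi_{x_1}^2-\phi_{x_2}^2$ formally conserves the Dirichlet integral, see \cite{DDT}.
As for the methods, our entropies are contingent entropies in the sense of \cite[Chap.~5]{Daf}.
We build them from Goursat problems as in the theory of $2\times2$ systems \cite{PT}, and the control is a variant of Russell's extension method \cite{Russell}.
We are not aware of an earlier classification of this kind, nor of such Lyapunov functions for viscosity solutions with a general saddle Hamiltonian.

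The results are stated in Section \ref{sec:results} and proved in Sections \ref{sec:lyap} and \ref{sec:main}. Examples follow in Section \ref{sec:app}.

\section{Stabilization of Nonlinear Hamilton--Jacobi Equations}\label{sec:results}

Let $d\geq2$ and let $\Omega\subset\R^d$ be a bounded connected domain with smooth boundary.
Let $\overline\phi(x)-\overline c\,t$ be a solution of $\partial_t\phi+H(x,\nabla\phi)=0$ in $\Omega$, with $\overline\phi$ smooth near $\overline\Omega$, and put $\overline\Psi=\nabla\overline\phi$.
We fix any $R>0$ such that
\[
G(x,w):=H(x,\overline\Psi(x)+w)-H(x,\overline\Psi(x))
\]
is smooth near $\overline\Omega\times\overline B_R$.
The deviation $\psi=\phi-\overline\phi+\overline c\,t$ then satisfies, without any approximation,
\begin{equation}\label{eq:hj}
\partial_t\psi+G(x,\nabla\psi)=0.
\end{equation}
By a \emph{solution} we mean a Lipschitz viscosity solution of \eqref{eq:hj} in $(0,\infty)\times\Omega$ such that $w:=\nabla\psi$ satisfies $|w|\leq R$.
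The boundary trace of $\psi$ is the control. Together with the initial datum it determines $\psi$.
We write
\[
a(x):=G_w(x,0),\qquad Q(x):=G_{ww}(x,0),
\]
and assume that there is a smooth weight $\mu$ with
\begin{equation}\label{eq:weight}
a\cdot\nabla\mu<-2\quad\text{on }\overline\Omega.
\end{equation}
The number $2$ is only a normalization.
Under \eqref{eq:weight} the argument of \cite{HT}, with all weights equal to a large multiple of $\mu$, stabilizes the linearized system in $L^2$ at any rate, whatever $Q$ is.

We call \eqref{eq:hj} \emph{locally $L^p$-stabilizable} if there are $\delta,C,\nu>0$ such that for each Lipschitz function $\psi_0$ with $|\nabla\psi_0|\leq\delta$ there is a solution with $\psi(0)=\psi_0$ and
\begin{equation}\label{eq:stab}
\|w(t)\|_{L^p(\Omega)}\leq Ce^{-\nu t}\|w(0)\|_{L^p(\Omega)},\qquad t\geq0.
\end{equation}
Our main result is the following classification.

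\begin{thm}\label{thm:main}
Assume \eqref{eq:weight} and $Q(x)\neq0$ for all $x\in\overline\Omega$. Let $1\leq p<\infty$.
\begin{enumerate}[(i)]
\item If $d=2$ and $\det Q<0$ on $\overline\Omega$, then \eqref{eq:hj} is locally $L^p$-stabilizable for $p\leq2$.
If in addition $H$ is a polynomial of degree two in $\Psi$, this holds for all $p$.
\item If $Q$ is definite on $\overline\Omega$, then \eqref{eq:hj} is locally $L^p$-stabilizable if and only if $p>d$.
\item For all other $Q$, equation \eqref{eq:hj} is not locally $L^p$-stabilizable for any $p$.
\end{enumerate}
In particular, \eqref{eq:hj} is locally $L^2$-stabilizable if and only if $d=2$ and $\det Q<0$ on $\overline\Omega$.
In the positive cases listed above, $w$ can be made to vanish after a time independent of $\psi_0$, so that $\nu$ is arbitrary.
\end{thm}

For planar saddles the Lyapunov method itself carries over, once $|w|^2$ is replaced by a suitable density.
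Near $\partial\Omega$ let $n=-\nabla\dist(\cdot,\partial\Omega)$, and let $\Omega_\eps=\{x\in\Omega:\dist(x,\partial\Omega)<\eps\}$.

\begin{thm}\label{thm:lyap}
Assume \eqref{eq:weight}, $d=2$ and $\det Q<0$ on $\overline\Omega$.
There are $\delta,C_0>0$ and smooth functions $\eta(x,w)\in\R$, $q(x,w)\in\R^2$ on $\overline\Omega\times\overline B_\delta$ with
\[
C_0^{-1}|w|^2\leq\eta\leq C_0|w|^2,\qquad q=\eta\,a+O(|w|^3),
\]
such that the following holds.
Let $C_L>0$ and $\lambda=C_L+C_0$. For a solution with $|w|\leq\delta$ define
\[
L(t)=\int_\Omega e^{\lambda\mu}\eta(x,w(t,x))\dd x,\qquad
\mathcal B(s,t)=\limsup_{\eps\to0}\frac1\eps\int_s^t\!\!\int_{\Omega_\eps}e^{\lambda\mu}q(x,w)\cdot n\dd x\dd\tau .
\]
Then
\begin{equation}\label{eq:lyap}
L(t)\leq L(s)-C_L\int_s^tL(\tau)\dd\tau-\mathcal B(s,t),\qquad 0\leq s\leq t.
\end{equation}
If the control is such that $\mathcal B(s,t)\geq0$ for all $s\leq t$, then $L(t)\leq e^{-C_Lt}L(0)$.
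\end{thm}

If $w$ has a strong trace, then $\mathcal B(s,t)=\int_s^t\int_{\partial\Omega}e^{\lambda\mu}q\cdot n$.
Thus $\mathcal B\geq0$ says that the weighted inflow does not exceed the weighted outflow, which is the nonlinear form of the feedback condition in \cite{HT}.
Like the theorem in \cite{HT}, Theorem \ref{thm:lyap} concerns a given solution and does not assert well-posedness of a static feedback law.
The controls in Theorem \ref{thm:main} are constructed separately in Section \ref{sec:control}.

\section{Proof of Theorem \ref{thm:lyap}}\label{sec:lyap}

After multiplication by a cutoff we may assume $G\in C_c^\infty(\R^d\times\R^d)$ and $G(x,0)=0$.
Hence $|G_w|\leq K$ and $|G_x|\leq K|w|$ for some $K$.
Here and in Section \ref{sec:main} we use the following standard facts \cite{CL,CEL,Lions}.
\begin{enumerate}
\item[(V1)] For bounded Lipschitz $z$ on $\R^d$, the Cauchy problem for \eqref{eq:hj} has a unique viscosity solution $S_tz$, and $\|\nabla S_tz\|_\infty\leq e^{Kt}\|\nabla z\|_\infty$.
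It is the locally uniform limit of the smooth solutions of $\partial_t\psi^\eps+G(x,\nabla\psi^\eps)=\eps\Delta\psi^\eps$ with mollified data, which obey the same gradient bound.
\item[(V2)] The comparison principle holds on bounded cylinders.
Two viscosity solutions which agree on $B_\varrho(x_0)$ at time $s$ agree on $B_{\varrho-K(t-s)}(x_0)$ at time $t\geq s$.
\item[(V3)] Viscosity solutions are stable under locally uniform convergence of solutions and Hamiltonians, and under continuous concatenation in time.
\end{enumerate}
We fix a bounded open set $U\supset\overline\Omega$ such that \eqref{eq:weight} and the sign condition on $Q$ under consideration hold on $\overline U$.
In this section $d=2$ and $\det Q<0$.

We call $(\eta,q)$ an \emph{entropy pair} if
\begin{equation}\label{eq:pair}
\partial_{w_i}q_j+\partial_{w_j}q_i=\eta_{w_i}G_{w_j}+\eta_{w_j}G_{w_i},\qquad i,j=1,2,
\end{equation}
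and we then put $r(x,w):=\sum_j\partial_{x_j}q_j-\eta_w\cdot G_x$.
Only the symmetric part of $q_w$ is prescribed in \eqref{eq:pair}. This is enough because $\nabla w$ is symmetric.

\subsection{Constructing the Entropies}

In order to treat all exponents at once, let
\[
f(s)=(\kappa^2+s^2)^{p/2}-\kappa^p,\qquad 0<\kappa\leq1.
\]
Then $f''>0$, and $f(s)$ is comparable to $s^2(\kappa+|s|)^{p-2}$ with constants depending only on $p$.
Consequently $f(2s)\leq Cf(s)$ and, by convexity, $sf'(s)\leq Cf(s)$.
For $p\leq2$ and $|s|\leq1$ we also have $s^2\leq Cf(s)$ and $|f'(s)|\leq2$.

\begin{lem}\label{lem:entropy}
Let $1\leq p\leq2$, or let $1\le p<\infty$ and let $H$ be of degree two in $\Psi$.
There are $\rho,C>0$, independent of $\kappa$, and a smooth entropy pair on $\overline U\times\overline B_\rho$ with $\eta_{ww}>0$ and
\begin{equation}\label{eq:bounds}
C^{-1}f(|w|)\leq\eta\leq Cf(|w|),\qquad |q-\eta a|\leq C|w|f(|w|),\qquad |r|\leq Cf(|w|).
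\end{equation}
\end{lem}

\begin{proof}
It suffices to work near a given $x_0\in\overline U$.
Indeed, a partition of unity $(\chi_l(x))$ preserves \eqref{eq:pair} and convexity, and it adds to $r$ only terms $\nabla\chi_l\cdot q=O(f(|w|))$.

\emph{Step 1: The compatibility condition.}
Let the indices $1,2$ on $\eta$, $G$ and $\omega$ denote derivatives in $w$. Suppose that
\begin{equation}\label{eq:wave}
G_{22}\eta_{11}-2G_{12}\eta_{12}+G_{11}\eta_{22}=0
\end{equation}
on a simply connected set. This is the integrability condition for
\begin{equation}\label{eq:omega}
\omega_j=\eta_2G_{1j}-\eta_1G_{2j},\qquad j=1,2.
\end{equation}
In turn, \eqref{eq:omega} is the integrability condition for
\begin{equation}\label{eq:flux}
\nabla_wq_1=(\eta_1G_1,\ \eta_2G_1-\omega),\qquad \nabla_wq_2=(\eta_1G_2+\omega,\ \eta_2G_2),
\end{equation}
and \eqref{eq:flux} implies \eqref{eq:pair}.

Near $(x_0,0)$ the form $G_{ww}$ has two distinct smooth fields of null directions.
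Using first integrals of these fields we obtain coordinates $\alpha(x,w),\beta(x,w)$ in the $w$-plane which vanish at $w=0$ and whose coordinate vectors $w_\alpha,w_\beta$ are null.
We work on a square $|\alpha|,|\beta|\leq\sigma\leq1$, where $|\alpha|+|\beta|$ is comparable to $|w|$.
Equation \eqref{eq:wave} means $\operatorname{tr}(G_{ww}^{-1}\eta_{ww})=0$, that is $w_\alpha^T\eta_{ww}w_\beta=0$. It thus takes the form
\[
\eta_{\alpha\beta}=\eta_w\cdot w_{\alpha\beta}=c_1\eta_\alpha+c_2\eta_\beta
\]
with smooth coefficients.

\emph{Step 2: Entropies that vanish on a null curve.}
For $|k|\leq\sigma$ let $\Theta^k$ solve this equation with the Goursat data
\[
\Theta^k(k,\beta)=0,\qquad\Theta^k(\alpha,0)=\alpha-k.
\]
This linear problem is solved by successive approximation \cite[Chap.~V]{CH}, and the solution is smooth in $(x,k,\alpha,\beta)$.
After reducing $\sigma$ we have $\frac12\leq\partial_\alpha\Theta^k\leq2$.
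Let $\omega^k,q^k$ be given by \eqref{eq:omega} and \eqref{eq:flux}.

On the curve $\{\alpha=k\}$ we have $\Theta^k=0$. Hence the vector $(\partial_{w_2}\Theta^k,-\partial_{w_1}\Theta^k)$ is tangent to this curve.
As the curve is null, \eqref{eq:omega} shows that $\omega^k$ is constant on it, and we choose this constant to be zero.
By \eqref{eq:flux}, $q^k$ is then constant on the curve as well, and we again choose the value zero.
For $k$ between $0$ and $\alpha$ we claim that
\begin{equation}\label{eq:qk}
|q^k-\Theta^ka|\leq C|w|^2,\qquad|\partial_xq^k|\leq C|w|.
\end{equation}
Indeed, on the segment from $(k,\beta)$ to $(\alpha,\beta)$ both $G_w-a$ and $\omega^k$ are $O(|w|)$.
By \eqref{eq:flux} the same is true for $\nabla_w(q^k-\Theta^ka)$, and integration gives the first bound.
The second holds because $q^k$ is smooth, $q^0(x,0)=0$ for all $x$, and $|k|\leq C|w|$.

\emph{Step 3: Superposition.}
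Put
\[
\hat\eta=\int_0^{\alpha}f''(k)\Theta^k\dd k,\qquad\hat q=\int_0^{\alpha}f''(k)q^k\dd k.
\]
Both integrands vanish at $k=\alpha$, so first derivatives in $x$ and $w$ produce no boundary terms.
In particular $(\hat\eta,\hat q)$ is an entropy pair.
From $\int_0^\alpha f''(k)(\alpha-k)\dd k=f(\alpha)$ we get $\frac12f(\alpha)\leq\hat\eta\leq2f(\alpha)$.
By \eqref{eq:qk},
\[
|w|^{-1}|\hat q-\hat\eta a|+|\partial_x\hat q|+|w||\hat\eta_w|\leq C|w||f'(\alpha)|\leq Cf(|w|).
\]
Since $\nabla_w\Theta^k=\partial_\alpha\Theta^k\,\nabla_w\alpha$ on $\{\alpha=k\}$, a second differentiation gives
\begin{equation}\label{eq:hess}
\hat\eta_{ww}\geq\tfrac12f''(\alpha)\nabla_w\alpha\otimes\nabla_w\alpha+\int_0^\alpha f''(k)\Theta^k_{ww}\dd k,
\end{equation}
and the last integral is $O(|f'(\alpha)|)$.

We add the pair obtained by exchanging $\alpha$ and $\beta$ and call the sum $(\eta[f],q[f])$. It satisfies \eqref{eq:bounds}.
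For $f(s)=s^2$, \eqref{eq:hess} yields $\eta[s^2]_{ww}\geq c\,\Id$ on a small ball $\overline B_\rho$, $\rho\le1$.
For $p<2$ it yields $\eta[f]_{ww}\geq-C\,\Id$, uniformly in $\kappa$.
Hence $\eta[f]+C'\eta[s^2]$ is uniformly convex for large $C'$, and it still satisfies \eqref{eq:bounds} because $s^2\leq Cf(s)$.
Finally, if $H$ is of degree two we take $\alpha,\beta$ linear in $w$.
Then $\Theta^k=\alpha-k$, and $\eta[f]=f(\alpha)+f(\beta)$ has positive definite Hessian for every $p$.
\end{proof}

\subsection{The Entropy Inequality}

By (V1) the gradients of the viscous approximations are only known to converge weakly, which is not enough to pass to the limit in the flux.
We overcome this by restarting the approximation on short time intervals.

\begin{prop}\label{prop:ineq}
Let $(\eta,q)$ be a smooth entropy pair on $\overline U\times\overline B_\rho$ with $\eta_{ww}>0$.
Let $V\subset U$ be open and let $\psi$ be a Lipschitz viscosity solution of \eqref{eq:hj} in $(0,T)\times V$ with $|w|\leq\rho/2$.
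Then for $0\leq\zeta\in C_c^\infty(V)$ and $0\leq s\leq t\leq T$,
\begin{equation}\label{eq:ineq}
\int\zeta\,\eta(x,w(t))\dd x\leq\int\zeta\,\eta(x,w(s))\dd x+\int_s^t\!\!\int\big(\nabla\zeta\cdot q+\zeta r\big)(x,w)\dd x\dd\tau.
\end{equation}
\end{prop}

\begin{proof}
By a partition of unity we may assume that $\zeta$ is supported in an open ball $B\Subset V$.
We write
\[
I(t)=\int\zeta\,\eta(x,w(t))\dd x,\qquad F=\nabla\zeta\cdot q+\zeta r,\qquad F_0=\int\max_{|w|\leq\rho}|F(x,w)|\dd x,
\]
and $D(s,t)=I(s)-I(t)+F_0(t-s)$. Note that $D$ is additive over adjacent intervals.

First let $t-s$ be so small that $e^{K(t-s)}\leq2$ and $K(t-s)<\dist(\supp\zeta,\partial B)$.
Extend $\psi(s)|_B$ to a bounded function on $\R^2$ with Lipschitz constant $\rho/2$.
Let $w^\eps=\nabla\psi^\eps$ belong to the viscous approximation started from this function at time $s$.
By (V1) and (V2) we have $|w^\eps|\leq\rho$, and $w^\eps(\tau)\rightharpoonup w(\tau)$ in $L^2(\supp\zeta)$ for every $\tau\in[s,t]$.
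For $\tau=s$ the convergence is strong.

Differentiating the viscous equation and using \eqref{eq:pair} and the symmetry of $\nabla w^\eps$ we find
\[
\partial_t\eta(x,w^\eps)+\nabla\cdot\big[q(x,w^\eps)\big]=r(x,w^\eps)+\eps\,\eta_w(x,w^\eps)\cdot\Delta w^\eps.
\]
Every nonnegative test function satisfies $|\nabla\zeta|\leq C\sqrt\zeta$. Thus an integration by parts gives
\[
\eps\int\zeta\,\eta_w\cdot\Delta w^\eps\dd x\leq\eps\int_B\big(-c\,\zeta|\nabla w^\eps|^2+C\sqrt\zeta\,|\nabla w^\eps|\big)\dd x\leq C\eps,
\]
and therefore
\begin{equation}\label{eq:visc}
\int\zeta\,\eta(x,w^\eps(\tau))\dd x\leq I(s)+\int_s^\tau\!\!\int F(x,w^\eps)\dd x\dd\tau'+o(1).
\end{equation}
By uniform convexity and weak convergence, the left side is at least
\[
I(\tau)+c\int\zeta|w^\eps(\tau)-w(\tau)|^2\dd x+o(1).
\]
It follows that
\[
c\,\limsup_{\eps\to0}\int\zeta|w^\eps(\tau)-w(\tau)|^2\dd x\leq D(s,\tau).
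\]
In particular $D\geq0$ on all short intervals, hence on all intervals, and so $D(s,\tau)\leq D(s,t)$.
Since $|F(x,w^\eps)-F(x,w)|\leq C\sqrt\zeta\,|w^\eps-w|$, inequality \eqref{eq:visc} with $\tau=t$ and Fatou's lemma give
\[
I(t)-I(s)\leq\int_s^t\!\!\int F(x,w)\dd x\dd\tau+C(t-s)D(s,t)^{1/2},
\]
with $C$ independent of $s$ and $t$.

Now divide an arbitrary interval $[s,t]$ into $N$ equal parts and add these inequalities.
By the Cauchy--Schwarz inequality and the additivity of $D$, the total error is at most $C(t-s)N^{-1/2}D(s,t)^{1/2}$.
Letting $N\to\infty$ proves \eqref{eq:ineq}.
\end{proof}

\subsection{Estimating the Lyapunov Function}

Take the pair of Lemma \ref{lem:entropy} for $p=2$, where $f(s)=s^2$.
Choose $C_0$ such that the bounds on $\eta$ in the theorem hold and $|r|\leq C_0\eta$.
By \eqref{eq:weight} and \eqref{eq:bounds} there is $\delta\leq\rho/2$ with $q\cdot\nabla\mu\leq-\eta$ for $|w|\leq\delta$. Hence
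\[
\lambda\,q\cdot\nabla\mu+r\leq-C_L\eta.
\]
We use \eqref{eq:ineq} with $V=\Omega$ and $\zeta=e^{\lambda\mu}\min\{1,\dist(x,\partial\Omega)/\eps\}$, which is admissible by approximation in $W^{1,1}_0(\Omega)$.
This gives
\[
\int_\Omega\zeta\eta\dd x\,\Big|_s^t\leq-C_L\int_s^t\!\!\int_\Omega\zeta\eta\dd x\dd\tau-\frac1\eps\int_s^t\!\!\int_{\Omega_\eps}e^{\lambda\mu}q\cdot n\dd x\dd\tau,
\]
and \eqref{eq:lyap} follows as $\eps\to0$.
If $\mathcal B\geq0$, then $L$ is non-increasing and thus $(1+C_L(t-s))L(t)\leq L(s)$.
Iterating over finer and finer partitions of $[0,t]$ yields $L(t)\leq e^{-C_Lt}L(0)$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We first reduce the positive statements to a short-time estimate for the Cauchy problem and verify this estimate. Afterwards we prove the negative statements.

\subsection{Constructing the Control}\label{sec:control}

Fix an open set $U_0$ with $\Omega\Subset U_0\Subset U$, and $h\in(0,1]$ with $e^{Kh}\leq2$ and $Kh<\dist(U_0,\partial U)$.
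Let $\rho\leq\min\{1,R\}$ be so small that
\begin{equation}\label{eq:weight2}
G_w\cdot\nabla\mu\leq-1\quad\text{on }\overline U\times\overline B_\rho.
\end{equation}
We are free to reduce $\rho$ later.
A Lipschitz function $z$ is called \emph{admissible} if $\supp z\subset U_0$ and $|\nabla z|\leq\rho/4$.
For $t\leq h$, the function $S_tz$ is then supported in a fixed compact subset of $U$, and $|\nabla S_tz|\leq\rho/2$.

\begin{lem}\label{lem:control}
Let $1\leq p\leq\infty$ and suppose that
\begin{equation}\label{eq:short}
\|\nabla S_tz\|_{L^p(\R^d)}\leq C\|\nabla z\|_{L^p(\R^d)}\quad\text{for all admissible $z$ and }0\leq t\leq h.
\end{equation}
Then \eqref{eq:hj} is locally $L^p$-stabilizable, with $w(t)=0$ for $t\geq T:=1+\max_{\overline U}\mu-\min_{\overline U}\mu$.
\end{lem}

\begin{proof}
Let $\chi\in C_c^\infty(U_0;[0,1])$ equal $1$ on $\overline\Omega$.
Let $\mathcal E$ be an extension operator for $\Omega$ that is bounded on $W^{1,p}$ and $W^{1,\infty}$, and let $\langle\psi_0\rangle$ be the mean of $\psi_0$ over $\Omega$.
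Define
\[
z_0=\chi\,\mathcal E(\psi_0-\langle\psi_0\rangle),\qquad z_{j+1}=\chi\,S_hz_j,\qquad z(t)=S_{t-jh}z_j\quad\text{for }jh\leq t<(j+1)h.
\]
The multiplications by $\chi$ have no effect in $\Omega$.
By (V3), $\psi=\langle\psi_0\rangle+z$ is therefore a viscosity solution in $(0,\infty)\times\Omega$ with datum $\psi_0$.

As long as the $z_j$ are admissible, (V1), \eqref{eq:short} and Poincar\'e's inequality give
\[
\|\nabla z_j\|_{L^m(\R^d)}\leq C^{j+1}\|\nabla\psi_0\|_{L^m(\Omega)},\qquad m\in\{p,\infty\}.
\]
For small $\delta$, all $z_j$ with $j\leq T/h+1$ are thus admissible.
Hence $|w|\leq R$ and $\|w(t)\|_{L^p(\Omega)}\leq C\|w(0)\|_{L^p(\Omega)}$ for $t\leq T$.

It remains to show $z(T)=0$. Choose $b_0>0$ with $b_0|\nabla\mu|\leq\rho$ on $\overline U$ and put
\[
b(t,x)=b_0\big(1+\max\nolimits_{\overline U}\mu-\mu(x)-t\big)_+.
\]
The subdifferential of $b$ consists of vectors $-\theta(1,\nabla\mu)$ with $0\leq\theta\leq b_0$.
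By \eqref{eq:weight2} we have $G(x,-\theta\nabla\mu)\geq\theta$ and $G(x,\theta\nabla\mu)\leq-\theta$.
So $b$ is a supersolution and $-b$ is a subsolution in $U$.
For small $\delta$ we have $|z_0|\leq b_0\leq b(0,\cdot)$.
The inequality $|z|\leq b$ is preserved by the evolution, since $z=0$ on $\partial U$, and also by multiplication with $\chi$.
As $b(T,\cdot)=0$ in $U$, the claim follows.
\end{proof}

\subsection{Estimating the Gradient for Planar Saddles}

Let $p$ be as in part (i) and take the pair of Lemma \ref{lem:entropy}.
We apply Proposition \ref{prop:ineq} to $S_tz$ with $V=U$ and with $\zeta=1$ near the support of $S_tz$, $t\le h$.
The flux term vanishes since $q(x,0)=0$, and $|r|\leq C\eta$.
Gronwall's lemma and \eqref{eq:bounds} give
\[
\int f(|\nabla S_tz|)\dd x\leq C\int f(|\nabla z|)\dd x
\]
with $C$ independent of $\kappa$.
Letting $\kappa\to0$ yields \eqref{eq:short}, and part (i) is proved.

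\subsection{Estimating the Gradient for Definite Hessians}

Let $Q$ be definite and $p>d$.
Replacing $\psi$ by $-\psi$ and $G(x,w)$ by $-G(x,-w)$ if necessary, we assume $Q>0$ on $\overline U$.
Let $\chi_1\in C_c^\infty(\{Q>0\};[0,1])$ equal $1$ on $\overline U$, let $\chi_2\in C_c^\infty(B_2)$ equal $1$ on $B_1$, and put
\[
\widehat G=a\cdot w+\tfrac12w^T\big(\chi_1Q+(1-\chi_1)\Id\big)w+\chi_2(w/\rho)\big(G-a\cdot w-\tfrac12w^TQw\big).
\]
The last term has Hessian $O(\rho)$. So $c\,\Id\leq\widehat G_{ww}\leq C\,\Id$ for small $\rho$, and $|\widehat G_x|\leq C(|w|+|w|^2)$.
The Legendre transform $\ell(x,v)$ of $\widehat G$ therefore satisfies
\[
c|v-a|^2\leq\ell\leq C|v-a|^2,\qquad|\ell_v|\leq C|v-a|,\qquad|\ell_x|\leq C\big(|v-a|+|v-a|^2\big).
\]
We have $\widehat G=G$ on $\overline U\times\overline B_\rho$ and for $w=0$.
For admissible $z$ and $t\le h$, the function $S_tz$ thus also solves the equation with Hamiltonian $\widehat G$.
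It is given by the Lax--Oleinik formula \cite[Chap.~6]{CS}
\[
S_tz(x)=\min_{\gamma(t)=x}\Big\{z(\gamma(0))+\int_0^t\ell(\gamma,\dot\gamma)\dd s\Big\}.
\]

Let $\gamma$ be a minimizer and $E=\int_0^t|\dot\gamma-a(\gamma)|^2\dd s$.
Let $y=\Phi_{-t}(x)$, where $\Phi$ is the flow of $a$. By Gronwall's lemma, $|\gamma(0)-y|\leq C\sqrt{tE}$.
Fix $m\in(d,p)$ and let $M^m$ be the Hardy--Littlewood maximal function of $|\nabla z|^m$. Note that $M\leq1$.
Comparing $\gamma$ with the flow line, whose action is zero, and using Morrey's inequality we get
\[
cE\leq z(y)-z(\gamma(0))\leq C|\gamma(0)-y|\,M(y)\leq C\sqrt{tE}\,M(y).
\]
Hence $E\leq CtM(y)^2$.
Next we compare with the curves $\gamma(s)+s\xi/t$ and let $\xi\to0$. At points of differentiability this gives
\[
|\nabla S_tz(x)|\leq\int_0^t\Big(|\ell_x|+\frac{|\ell_v|}t\Big)\dd s\leq C\big(\sqrt{E/t}+E\big)\leq CM(\Phi_{-t}(x)).
\]
The Jacobian of $\Phi_t$ is bounded and $p>m$, so the maximal theorem yields \eqref{eq:short}.
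This proves the positive half of part (ii).

\subsection{The Obstruction}

The following statement needs neither \eqref{eq:weight} nor any assumption on $Q$ away from one point.

\begin{prop}\label{prop:no}
Let $1\leq p<\infty$, $x_0\in\overline\Omega$ and $Q_0:=Q(x_0)\neq0$. Suppose that neither of the following holds:
\[
\text{(a)}\ \ d=2\text{ and }\det Q_0<0,\qquad\qquad\text{(b)}\ \ Q_0\text{ is definite and }p>d.
\]
Then for all $\delta,T,C>0$ there is a Lipschitz datum, compactly supported in $\Omega$ and with $|\nabla\psi_0|\leq\delta$, such that every solution with this datum satisfies
\[
\sup_{t\leq T}\|w(t)\|_{L^p(\Omega)}>C\|w(0)\|_{L^p(\Omega)}.
\]
\end{prop}

\begin{proof}
Suppose that the assertion fails for some $\delta,T,C$.

\emph{Step 1: Blow-up.}
We claim that the Lipschitz viscosity solution of
\begin{equation}\label{eq:quad}
\partial_\tau v+\tfrac12\nabla v^TQ_0\nabla v=0\quad\text{in }(0,\infty)\times\R^d,\qquad v(0)=v_0,
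\end{equation}
satisfies, for every compactly supported Lipschitz function $v_0$,
\begin{equation}\label{eq:quadest}
\|\nabla v(\tau)\|_{L^p}\leq C\|\nabla v_0\|_{L^p}\quad\text{for all }\tau>0.
\end{equation}
First let $x_0\in\Omega$. Put $\psi_0^\eps(x)=\eps^3v_0((x-x_0)/\eps^2)$, let $\dot\gamma=a(\gamma)$ with $\gamma(0)=x_0$, and set
\[
v^\eps(\tau,y)=\eps^{-3}(S_{\eps\tau}\psi_0^\eps)\big(\gamma(\eps\tau)+\eps^2y\big).
\]
Then $v^\eps(0)=v_0$ and $|\nabla v^\eps|\leq e^{K\eps\tau}\|\nabla v_0\|_\infty$.
Moreover $v^\eps$ solves the Hamilton--Jacobi equation with Hamiltonian
\[
\eps^{-2}\Big[G\big(\gamma(\eps\tau)+\eps^2y,\eps\xi\big)-\eps\,a(\gamma(\eps\tau))\cdot\xi\Big]=\tfrac12\xi^TQ_0\xi+O(\eps),
\]
where the error is locally uniform in $(\tau,y,\xi)$.
By compactness, (V3) and uniqueness, $v^\eps\to v$ locally uniformly.

Fix $\tau$ and a ball $B$. For small $\eps$, (V2) shows that every solution in $\Omega$ with datum $\psi_0^\eps$ agrees at time $\eps\tau$ with $S_{\eps\tau}\psi_0^\eps$ on $\gamma(\eps\tau)+\eps^2B$.
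Our assumption thus gives $\|\nabla v^\eps(\tau)\|_{L^p(B)}\leq C\|\nabla v_0\|_{L^p}$, and \eqref{eq:quadest} follows by weak lower semicontinuity.
The constant does not depend on $x_0$. Hence (V3) and lower semicontinuity extend \eqref{eq:quadest} to $x_0\in\partial\Omega$.

The validity of \eqref{eq:quadest} with some constant is not affected by linear changes of $y$ or by the substitution $v\mapsto-v$.
We may therefore replace $Q_0$ by any matrix congruent to $\pm Q_0$.

\emph{Step 2: Definite $Q_0$.}
Here $p\leq d$ and we may take $Q_0=\Id$. Let
\[
v_0^j(y)=-\min\big\{1,\ j^{-1}(-\log|y|)_+\big\}.
\]
These functions are supported in $\overline B_1$ and $\int|\nabla v_0^j|^d\dd y=c\,j^{1-d}$. So $\|\nabla v_0^j\|_{L^p}\to0$.
The Hopf--Lax formula gives $v^j(1,y)\leq-\frac12$ for $|y|\leq1$ and $v^j(1,y)=0$ for $|y|\geq3$.
By Poincar\'e's inequality $\|\nabla v^j(1)\|_{L^p}$ is bounded away from zero, which contradicts \eqref{eq:quadest}.

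\emph{Step 3: Non-definite $Q_0$.}
There is a plane on which the form $Q_0$ has rank one.
If $Q_0$ is singular, take the span of a nonzero vector in the kernel and a vector $\xi$ with $\xi^TQ_0\xi\neq0$.
Otherwise $Q_0$ is indefinite and $d\geq3$, since (a) fails.
We may then assume $Q_0=\operatorname{diag}(1,1,-1,\dots)$ and take the span of $e_1$ and $e_2+e_3$.
In both cases we can arrange that $\xi^TQ_0\xi=\xi_1^2$ whenever $\xi=(\xi_1,\xi_2,0,\dots,0)$.

Write $y=(y',y'')\in\R^2\times\R^{d-2}$. For functions of $y'$ alone, \eqref{eq:quad} becomes $\partial_\tau u+\frac12(\partial_{y_1}u)^2=0$.
Take $u_0=-(1-|y_1|-|y_2|)_+$. The Hopf--Lax formula in $y_1$, with $y_2$ as a parameter, gives for $\tau\geq2$
\[
u(\tau,y')=-\Big(1-|y_2|-\frac{y_1^2}{2\tau}\Big)_+,\qquad\int_{\R^2}|\partial_{y_2}u(\tau)|^p\dd y'=\frac83\sqrt{2\tau}.
\]
For $d=2$ this contradicts \eqref{eq:quadest} as $\tau\to\infty$.
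For $d\geq3$ take $v_0=u_0(y')\chi(y''/N)$, where $\chi\in C_c^\infty(\R^{d-2})$ equals $1$ on the unit ball.
The Lipschitz constants of these data, and hence the propagation speeds, are bounded uniformly in $N\geq1$.
For fixed $\tau$ and large $N$ we thus have $v(\tau,y)=u(\tau,y')$ for $|y''|\leq N/2$.
Now \eqref{eq:quadest} gives $\sqrt\tau\,N^{d-2}\leq C'N^{d-2}$ with $C'$ independent of $\tau$ and $N$, again a contradiction.
\end{proof}

Proposition \ref{prop:no} contains the negative half of part (ii).
In case (iii) there is a point at which $Q$ is neither definite nor a planar saddle.
This is clear for $d\geq3$, and for $d=2$ the determinant of $Q$ must vanish somewhere because $\overline\Omega$ is connected.
At this point the proposition applies for every $p<\infty$. This completes the proof of Theorem \ref{thm:main}. \qed

\begin{rem}
For $p=\infty$ the estimate \eqref{eq:short} is contained in (V1).
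Under \eqref{eq:weight}, small Lipschitz perturbations can therefore be removed in finite time for every $H$.
What fails in the negative cases is the bound on the transient, and it fails before any boundary control can reach the perturbation.
\end{rem}

\begin{rem}\label{rem:open}
We do not know whether part (i) holds for $p>2$ and non-quadratic $H$.
The term $\eta[s^2]$, which restores convexity in Lemma \ref{lem:entropy}, is then no longer dominated by $|w|^p$.
\end{rem}

\section{Application to Particular Hamiltonians}\label{sec:app}

\subsection{Quadratic Hamiltonians}

Let $H(\Psi)=a\cdot\Psi+\frac12\Psi^TQ\Psi$ with constant $a\neq0$ and $Q\neq0$, and let $\overline\Psi=0$.
A linear weight satisfies \eqref{eq:weight}.
For fixed $a$ all these equations have the same linearization, namely the case of a constant Hamiltonian gradient in \cite[Sec.~4.3]{HT}.
For them Theorem \ref{thm:main} gives the complete list of exponents $p\in[1,\infty)$ for which local $L^p$-stabilization is possible.
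\begin{center}
\begin{tabular}{l|cc}
 & $d=2$ & $d\geq3$\\ \hline
$Q$ definite & $p>2$ & $p>d$\\
$Q$ indefinite and invertible & all $p$ & none\\
$Q$ singular & none & none
\end{tabular}
\end{center}

\subsection{Harmonic Hamiltonians}

Assume \eqref{eq:weight}, let $d=2$ and let $H$ be harmonic in $\Psi$. Then $\eta=|w|^2$ solves \eqref{eq:wave}.
With $\omega$ and $q$ normalized to vanish at $w=0$, equations \eqref{eq:omega} and \eqref{eq:flux} give \eqref{eq:bounds} for $p=2$.
The proof of Theorem \ref{thm:lyap} therefore applies to
\[
L(t)=\int_\Omega e^{\lambda\mu}|w|^2\dd x,
\]
which is the function of \cite{HT} with equal weights. Only the boundary flux changes.
For $H=a\cdot\Psi+\Psi_1\Psi_2$ and $\overline\Psi=0$ it is
\[
q=|w|^2a+\big(w_1^2w_2+\tfrac13w_2^3,\ w_1w_2^2+\tfrac13w_1^3\big).
\]

\subsection{Level-Set Hamiltonians}

The motivation in \cite{HT} is the control of a level set.
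Geometric level-set Hamiltonians are positively homogeneous of degree one in $\Psi$.
If $\overline\Psi\neq0$, Euler's identity gives $Q\overline\Psi=0$, so $Q$ is singular.
By Proposition \ref{prop:no}, such an equation is not locally $L^p$-stabilizable for any $p<\infty$ unless $Q\equiv0$.

For motion with unit normal speed even stability in the sense of Lyapunov fails.
Let $d=2$, $H=|\Psi|$, $\overline\phi=x_2$, $\overline c=1$ and $0<\delta\leq R<1$. Take
\[
\psi_0^\eps(x)=-\delta\big(\eps-\dist(x,\Lambda_\eps)\big)_+,\qquad\Lambda_\eps=\eps^{3/4}\Z\times2\eps\Z.
\]
Then $|\nabla\psi_0^\eps|\leq\delta$, and the part of the support in $\Omega$ has measure $O(\eps^{1/4})$.
The solution in the whole plane is $\phi^\eps(t,x)=\min_{|y-x|\leq t}\{y_2+\psi_0^\eps(y)\}$.
The function
\[
g(s)=s-\delta\big(\eps-\dist(s,2\eps\Z)\big)
\]
is increasing and $2$-Lipschitz.
We have $y_2+\psi_0^\eps(y)\geq g(y_2)$, with equality for $y_1\in\eps^{3/4}\Z$.
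Choosing such a $y_1$ with $|y_1-x_1|\leq\eps^{3/4}$ and $y_2=x_2-(t^2-\eps^{3/2})^{1/2}$ we obtain, for fixed $t>0$,
\[
0\leq\phi^\eps(t,x)-g(x_2-t)\leq2\eps^{3/2}/t=o(\eps).
\]
Thus $\psi^\eps(t)$ is within $o(\eps)$ of a sawtooth in $x_2$ with slopes $\pm\delta$ and period $2\eps$.
Let $\Sigma\subset\Omega$ be a square with $\dist(\Sigma,\partial\Omega)>t$, so that no control affects $\Sigma$ up to time $t$.
Integration along vertical lines and H\"older's inequality give, for every $p<\infty$,
\[
\|w^\eps(0)\|_{L^p(\Omega)}\to0,\qquad\liminf_{\eps\to0}\|w^\eps(t)\|_{L^p(\Sigma)}\geq\delta|\Sigma|^{1/p}.
\]

\section{Summary}

We have determined when the $L^2$ estimate for a linearized Hamilton--Jacobi equation persists for small Lipschitz viscosity solutions.
For $d\geq2$, under the weight condition \eqref{eq:weight} and for a nowhere vanishing Hessian, this happens exactly for planar saddles.
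In that case a convex entropy provides a Lyapunov function that tolerates shocks.
Definite Hessians admit an $L^p$ estimate exactly for $p>d$, and all remaining Hessians admit none with $p<\infty$.
Three questions remain open: the case in Remark \ref{rem:open}, sufficient conditions when $Q$ has zeros, and the well-posedness of static feedback laws with $\mathcal B\geq0$.

\end{document}
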